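# How Many Labeled Time Series Determine a Parameter Family? A Takens Theorem for Systems Affine in Their Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labeled parameter values are needed to identify a dynamical system from scalar time series when its equations are unknown. The system has $n\ge2$ state variables, and its velocity is affine in $m$ parameters and otherwise an arbitrary smooth function. Delay embedding recovers the system at each label only up to a change of coordinates that depends on the label. We prove that, for every such system and almost every sensor, $mn+2$ labels in general position remove this ambiguity. Any $n$-dimensional affine model that fits those labels agrees with the true system at every parameter value, through a single change of coordinates. With $mn+1$ labels in general position this fails. If the model may have any dimension, $2n$ values of each parameter suffice, and this is sharp for one parameter. We deduce that parameter inference is exact, even outside the training range. We also prove Hölder stability, and a version that needs only one trajectory per label.

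## 1 Introduction

An experimenter can often run a device at a few known settings and record one signal, without knowing the equations behind it. The aim is then to read the setting off a new signal, or to predict the behavior at settings never tried. Lin, Wong, Martin, Osher and Eckhardt [1] proposed the method ID-ODE for the first task. It delay embeds the labeled signals, learns the velocity as a function of state and parameter, and then minimizes the prediction error on a new signal over the parameter. Their leading example is the Lorenz system

$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z,$$

whose velocity, like that of many physical models, is affine in the parameters.

If the full state is observed, the velocity at $m+1$ affinely independent labels determines it at all parameters. If only a scalar is observed, this reasoning breaks down. Takens' theorem reconstructs the state at each label in different unknown coordinates, and the reconstructed velocity is in general no longer affine. It is then unclear whether finitely many labels say anything about the other parameter values.

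We show that they determine all of them. The requirement that the reconstructions fit together into *some* affine family forces them to be aligned correctly, and $mn+2$ labels are enough. Nothing is assumed about the dynamics beyond smoothness and affine dependence. Only the sensor is generic.

The number comes from counting functions. Use the first reconstruction as coordinates. A competing family is then given by $m$ further vector fields, that is, by $mn$ functions of the state. Each further label imposes one scalar equation, so $K$ labels overdetermine the problem when $K-1>mn$. The main work is to exclude all solutions except the true one, including those that align some reconstructions correctly and others incorrectly, and to construct false solutions when $K-1=mn$.

Section 2 reviews related work. Section 3 sets up the problem and Section 4 states the results. Section 5 applies them to the systems of [1]. The proofs are in the appendices.

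## 2 Related Works

The embedding theorems of Takens [2], Aeyels [3], and Sauer, Yorke and Casdagli [4] reconstruct one system up to a change of coordinates. There are versions with inputs and forcing [5, 6]. We use the notion of "almost every sensor" from [4], and Lemma 8 below is a standard argument of this kind. These theorems do not align reconstructions from separate experiments. The consistency theorem of [1] uses one reconstruction map for all parameters, so it takes the alignment as given.

When the equations are known up to $p$ numbers, Sontag [7] showed that $2p+1$ experiments suffice. Wieck-Sosa and Shalizi [8] obtain a similar count for noisy models, and Boullé, Halikias, Otto and Townsend [9] treat linear combinations of dictionary terms. In our problem the competing models form an infinite-dimensional class, so these counts do not apply.

In control theory, a nonlinear system is determined, under minimality assumptions, by its responses to *all* time-dependent inputs [10]. Our labels are constant inputs. Sontag, Wang and Megretski [11] proved that even all constant inputs together fail to identify a generic bilinear system with a linear sensor and a fixed initial state. To our knowledge, no finite number of constant inputs was known to suffice for unknown nonlinear vector fields and a scalar sensor.

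Reconstruction of bifurcation diagrams from a few parameter values goes back to [12], and Trede, Doll, Weber and Durstewitz [13] study extrapolation for affine families. The use of several environments to identify latent variables is familiar from representation learning [14, 15]. Comparing the growth of two spaces of Taylor coefficients, as we do in Proposition 10, is a classical idea of Poincaré [16].

## 3 Methods

### 3.1 The dynamical system

Let $M\subset\mathbb R^L$ be a smooth submanifold of dimension $n\ge2$, for instance $\mathbb R^n$. The system is

$$\dot x=F_\alpha(x)=f_0(x)+\sum_{i=1}^m\alpha^{(i)}f_i(x),\qquad y=h(x),\qquad \alpha\in\mathbb R^m,$$

with smooth vector fields $f_i$ and a smooth scalar *sensor* $h$. The *signal* of a state $x$ at $\alpha$ is the germ at $t=0$ of $h(x(t))$, where $x(0)=x$. The *labels* are distinct points $\alpha_1,\dots,\alpha_K\in\mathbb R^m$.

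Fix a degree $\Lambda\ge K(n^2K+1)$. A property holds for *almost every sensor* if, for every smooth $h_0$, it holds for $h=h_0+p$ for Lebesgue almost every polynomial $p$ on $\mathbb R^L$ of degree at most $\Lambda$.

### 3.2 Delay embedding

When the delay map at $\alpha$ is an embedding, the reconstructed state space and its velocity field encode the set of signals at $\alpha$. We state everything in terms of signals, so the choice of delay plays no role. In proofs we use derivatives in place of delays. Letting vector fields act on functions by differentiation, put

$$\Phi_\alpha=(h,F_\alpha h,\dots,F_\alpha^{d-1}h),\qquad d=2(n+m)+1.$$

### 3.3 The learning stage

A *model* consists of a manifold $N$, smooth vector fields $G_\alpha$ on $N$ that are affine in $\alpha$, and a smooth readout $g:N\to\mathbb R$. Write $\Psi_\alpha=(g,G_\alpha g,\dots,G_\alpha^{d-1}g)$. The model *fits* $\alpha$ if:

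- **(F1)** every signal of the model at $\alpha$ is a signal of the system at $\alpha$;
- **(F2)** the differentials of $g,G_\alpha g,\dots,G_\alpha^{n-1}g$ are independent on a dense subset of $N$.

Condition (F2) excludes collapsed models, such as one that reproduces a single orbit. The model need not cover all true states, and no matching of states between labels is supplied. For almost every sensor, the system fits itself at each $\alpha$ whose equilibria are nowhere dense (Lemma 8).

A smooth map $\psi$ from an open subset of $N$ to $M$ *intertwines at* $\alpha$ if

$$g=h\circ\psi,\qquad D\psi\,G_\alpha=F_\alpha\circ\psi. \tag{1}$$

The model is *correct* if there are an open dense set $N_0\subset N$ and one submersion $\psi:N_0\to M$ that intertwines at **every** $\alpha\in\mathbb R^m$. On $N_0$, a correct model produces the true signals at all parameters, including time-dependent ones.

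### 3.4 Choosing the labels

Call the labels *admissible* if the following holds for each $1\le e\le m$. Whenever $v_0,\dots,v_e$ are linearly independent affine functions on $\mathbb R^m$ and $v_0$ vanishes at no label, the map $(v_1/v_0,\dots,v_e/v_0)$ takes at least $ne+2$ distinct values on the labels.

Almost every choice of $mn+2$ labels is admissible. So is every grid with at least $n+2$ values of each parameter. Admissible labels affinely span $\mathbb R^m$. These facts are proved in Appendix B.

## 4 Analysis

### 4.1 The number of labels

**Theorem 1 (Models of the true dimension).** *Let $F$ be any smooth affine family and let the labels be admissible. For almost every sensor, every $n$-dimensional model that fits all the labels is correct.*

The proof is in Sections A.2 and A.3. The exceptional set of sensors does not depend on the model.

In Takens' setting the conclusion is global. If $M$ is compact and $\Phi_{\alpha_1}$ is an embedding, then $\psi=\Phi_{\alpha_1}^{-1}\circ\Psi_{\alpha_1}$ is smooth on all of $N$, and (1) holds everywhere by continuity. If $\Psi_{\alpha_1}$ is an embedding with the same image, $\psi$ is a diffeomorphism. The whole bifurcation diagram is then determined.

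Extra latent variables give a model more freedom, but finitely many labels still suffice.

**Theorem 2 (Models of any dimension).** *Let $F$ be any smooth affine family. Suppose that $m$ lines with independent directions pass through one label, and that each contains at least $2n$ labels. For almost every sensor, every model that fits all the labels is correct, whatever its dimension.*

The proof is in Section A.4.

### 4.2 Sharpness

**Theorem 3.**

*(a) For almost every choice of $mn+1$ labels there is a nonempty open set of polynomial systems $(F,h)$ on $\mathbb R^n$, of degree at most $\Lambda$, almost all of which have an analytic $n$-dimensional model that fits every label and is not correct.*

*(b) Let $m=1$. Take any smooth affine family and any $2n-1$ labels at which $F_\alpha\not\equiv0$. There is a nonempty open set of polynomial sensors of degree at most $\Lambda$, almost all of which admit a model of dimension $2n-1$ that fits every label and is not correct.*

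The proof is in Section A.5. For one parameter the thresholds are therefore exactly $n+2$ and $2n$. The false models are local, as our definition of fitting allows: at each label they reproduce an open set of true states.

### 4.3 Consistency of the inference stage

Let $x(t)$, $0\le t\le T$, be a nonconstant trajectory at an unknown parameter $\alpha_*\in\mathbb R^m$. An observer who knew the equations and the full state would minimize

$$\mathcal L(\alpha)=\int_0^T|F_\alpha(x(t))-F_{\alpha_*}(x(t))|^2\,dt.$$

**Corollary 4.** *In the setting of Theorem 1 or 2, the following holds for almost every sensor and every such trajectory. If a model trajectory in $N_0$ at parameter $\alpha$ produces $h(x(t))$ on $[0,T]$, then $\mathcal L(\alpha)=0$. Conversely, if $\mathcal L(\alpha)=0$ and $x(0)=\psi(z)$, then the model trajectory from $z$ at $\alpha$ produces $h(x(t))$ while it stays in $N_0$.*

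In particular $\alpha=\alpha_*$ whenever the matrix $\int_0^T\langle f_i,f_k\rangle(x(t))\,dt$, $1\le i,k\le m$, is invertible. This is the condition used in [1] for the full state. The parameter $\alpha_*$ may lie arbitrarily far from the labels.

### 4.4 One trajectory per label

Data often consist of one run per label, lying on an attractor. Call a bounded trajectory *thick* if it lies in no bounded subanalytic set of dimension less than $n$. This holds whenever its upper box dimension exceeds $n-1$.

**Theorem 5.** *Let $F$ be a polynomial affine family on $\mathbb R^n$ and let the labels be admissible. The following holds for almost every polynomial sensor of degree at most $\Lambda$.*

*For each $j$, let $x_j(t)$, $t\ge0$, be a thick trajectory at $\alpha_j$. Consider a real-analytic model on a connected $n$-dimensional manifold. Suppose it has, at each $\alpha_j$, a relatively compact trajectory $z_j(t)$, $t\ge0$, with $g(z_j(t))=h(x_j(t))$ on some time interval. Then the model is correct.*

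The proof is in Section A.6. The initial states are unrelated, and the attractors may be disjoint. By analyticity in time, the outputs from $z\in N_0$ and $\psi(z)$ then agree at every $\alpha$ for as long as both exist.

### 4.5 Approximation error

**Theorem 6.** *Let $M=\mathbb R^n$, let $F$ and $h_0$ be analytic, let the labels be admissible, and put $r=n^2K$. For almost every sensor and every $B\ge1$ there are $C,\theta>0$ with the following property.*

*On the closed unit ball of $\mathbb R^n$, let $g$, the fields $G_{\alpha_j}$ of a model, and maps $\psi_1,\dots,\psi_K$ into $M$ have $C^{r+2}$ norms at most $B$. Suppose that $|\det D\psi_j|\ge1/B$, that $|F_{\alpha_j}\circ\psi_j|\ge1/B$, and that*

$$|g-h\circ\psi_j|+|D\psi_j\,G_{\alpha_j}-F_{\alpha_j}\circ\psi_j|\le\varepsilon\le1\qquad(1\le j\le K).$$

*Then $|\psi_j-\psi_1|\le C\varepsilon^\theta$ for all $j$, and*

$$|D\psi_1\,G_\alpha-F_\alpha\circ\psi_1|\le C(1+|\alpha|)\,\varepsilon^\theta\qquad\text{for all }\alpha\in\mathbb R^m.$$

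The proof is in Section A.7.

## 5 Examples

### 5.1 Systems affine in their parameters

The table compares our counts, for almost every sensor, with the training grids of [1].

| System | $n$ | $m$ | Labels in total (Theorem 1) | Values per parameter (Theorem 2) | Values per parameter in [1] |
|---|---|---|---|---|---|
| Lorenz | 3 | 3 | 11 | 6 | 11 |
| Lorenz96 | 4 | 1 | 6 | 8 | 51 |
| Lotka–Volterra | 2 | 4 | 10 | 4 | 6 |

For the Lorenz system, 11 labels suffice, whereas the grid has $11^3=1331$. The numerically estimated dimension of the classical attractor is about $2.06$, which exceeds the value $n-1=2$ relevant to Theorem 5.

The compound double pendulum of [1], with mass $\mu$ and length $\ell$, is linear in $1/(\mu\ell^2)$ and $\mu\ell$. Taking these as parameters gives $n=4$ and $m=2$, so 10 generic labels suffice.

### 5.2 An exceptional sensor

Genericity of the sensor cannot be dropped. In the Lotka–Volterra system

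$$\dot x=\alpha x-\beta xy,\qquad \dot y=\delta xy-\gamma y,$$

observe only $x$. The substitution $(y,\beta)\mapsto(cy,\beta/c)$ preserves every signal. So the model with $\beta$ frozen at $1$ fits every label with $\beta>0$, and it is not correct.

Here the reconstruction map depends on $\beta$, while the reconstructed velocity does not. Recovering $\beta$ from this sensor requires extra information, such as the common initial state used in the experiments of [1].

## 6 Conclusion

For almost every sensor, scalar time series at finitely many labels determine an unknown affine family at all parameters. The threshold for labels in general position is $mn+2$ when the model has the true dimension. This suggests building the affine structure into a common latent space, since it is generally absent in delay coordinates.

Our results concern identifiability and stability for continuous-time data. They do not certify a particular sensor or show that gradient descent finds a fitting model. We also leave open whether special designs, or complete records on a compact manifold, allow fewer labels.

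## A Proof of Theorems

Throughout, $r=n^2K$ and $\mathcal P$ is the space of polynomials of degree at most $\Lambda$. In all our statements $K\ge mn+1$, so $r\ge d$. By Hermite interpolation, elements of $\mathcal P$ take arbitrary $r$-jets (Taylor polynomials of degree $r$) at any $K$ distinct points of $M$.

### A.1 Generic sensors

**Lemma 7.** *Let $\Omega$ be a manifold and let $E:\mathcal P\times\Omega\to\mathbb R^Q$ be smooth.*

*(i) If $\operatorname{rank}DE>\dim\Omega$ at every zero, then $E(p,\cdot)$ has no zero for almost every $p$.*

*(ii) If $\operatorname{rank}DE=Q$ at every zero, then for almost every $p$ the zeros of $E(p,\cdot)$ form a possibly empty submanifold of codimension $Q$.*

*Proof.* In (i), the zero set is covered by countably many submanifolds of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. In (ii), apply Sard's theorem to that projection. ∎

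**Lemma 8.** *For almost every sensor, the following hold for all $\alpha,\alpha'\in\mathbb R^m$.*

*(i) If $F_\alpha(x)\ne0$ and $\Phi_\alpha(x)=\Phi_{\alpha'}(x')$, then $x=x'$.*

*(ii) $\Phi_\alpha$ is an immersion on $\{F_\alpha\neq0\}$.*

*(iii) The first $n$ components of $\Phi_\alpha$ have independent differentials on an open dense subset of $\{F_\alpha\ne0\}$.*

*Proof.* Near a point $x$ with $F_\alpha(x)\neq0$, choose coordinates in which $F_\alpha=\partial_1$. Then $\Phi_\alpha(x)=(\partial_1^lh(x))_{l<d}$. If $x'\ne x$, we can change this vector arbitrarily while fixing the jet of $h$ at $x'$. The tuples $(x,x',\alpha,\alpha')$ form a manifold of dimension $2(n+m)<d$, so Lemma 7(i) gives (i).

For a nonzero tangent vector $v$, the numbers $\partial_v\partial_1^lh(x)$, $l<d$, can also be changed independently. The tuples $(x,v,\alpha)$ have dimension $2n+m<d$. This gives (ii).

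If (iii) fails, then on some open set, for some $l<n$, the differential of $F_\alpha^lh$ is a smooth combination of the earlier ones. Taking Lie derivatives along $F_\alpha$ shows that all later differentials lie in the same span. This contradicts (ii). ∎

**Lemma 9.** *Let the sensor satisfy Lemma 8.*

*(i) If $\psi$ and $\psi'$ intertwine at $\alpha$ on an open set, they agree wherever $F_\alpha\circ\psi\ne0$.*

*(ii) If a model fits $\alpha$, then on an open dense subset of $N$ there is a submersion $\psi$ that intertwines at $\alpha$ and satisfies $F_\alpha\circ\psi\ne0$.*

*Proof.* Equation (1) gives $\Psi_\alpha=\Phi_\alpha\circ\psi$. So (i) follows from Lemma 8(i).

For (ii), let $U$ be the set where the differentials in (F2) are independent and $G_\alpha g\ne0$. It is open and dense, because $n\ge2$. For $z\in U$, condition (F1) gives a state $\psi(z)$ with the same signal. This state is not an equilibrium, so it is unique.

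Cover $\{F_\alpha\ne0\}$ by countably many compact sets $C_l$, each with a neighborhood that $\Phi_\alpha$ embeds. The relatively closed sets $U\cap\Psi_\alpha^{-1}(\Phi_\alpha(C_l))$ cover $U$. By Baire's theorem the union of their interiors is dense. On each interior, $\psi=\Phi_\alpha^{-1}\circ\Psi_\alpha$ is smooth, and it is a submersion by (F2). By uniqueness, $\psi$ maps trajectories to trajectories for short times, which gives (1). ∎

### A.2 Rigidity at finite order

Write $\phi^*F=(D\phi)^{-1}F\circ\phi$.

**Proposition 10.** *Let the labels be admissible. For almost every sensor, there is no configuration consisting of*

- *a surjection $j\mapsto i(j)$ from $\{1,\dots,K\}$ onto $\{1,\dots,s\}$, with $s\ge2$,*
- *distinct points $x_1,\dots,x_s\in M$ and germs of diffeomorphisms $\phi_i:(\mathbb R^n,0)\to(M,x_i)$,*
- *a germ of a model $(G,g)$ at $0\in\mathbb R^n$,*

*such that, for all $j$,*

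$$F_{\alpha_j}(x_{i(j)})\ne0,\qquad \phi_{i(j)}^*F_{\alpha_j}=G_{\alpha_j}+O(|z|^r),\qquad h\circ\phi_{i(j)}=g+O(|z|^{r+1}).$$

*Proof.* Put

$$a=\binom{r+n}{n},\qquad b=\binom{r+n-1}{n-1}.$$

These are the dimensions of the spaces of $r$-jets of functions of $n$ and of $n-1$ variables. Let $\mathcal A\subset\mathbb R^K$ consist of the vectors $(v(\alpha_j))_j$ with $v$ affine.

**Step 1: the equations.** Fix the surjection and a chart for each $x_i$. Countably many such choices cover all cases. After a change of the variable $z$, we may assume $\phi_1(z)=x_1+z$.

Let $\Omega$ be the manifold of $r$-jets of tuples $(\phi_1,\dots,\phi_s)$ of local diffeomorphisms with this normalization, with distinct base points, and with $F_{\alpha_j}(x_{i(j)})\ne0$. Set $X_j=\phi_{i(j)}^*F_{\alpha_j}$. A configuration gives a zero of $E=(E_1,E_2)$, where:

- $E_1$ is the $(r-1)$-jet of $(X_j)_j$, with each scalar Taylor coefficient, a vector in $\mathbb R^K$, taken modulo $\mathcal A$;
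- $E_2$ is the $r$-jet of $(h\circ\phi_i-h\circ\phi_1)_{i\ge2}$.

The map $E_1$ does not depend on $p$. By interpolation, the derivative of $E_2$ in $p$ has rank $(s-1)a$.

Fix a zero of $E$. Let $\kappa$ be the dimension of the kernel of $DE_1$ on the variations that fix the base points. These variations have codimension $ns$, so

$$\operatorname{rank}DE\ge(s-1)a+\dim\Omega-ns-\kappa. \tag{2}$$

**Step 2: using admissibility.** The vectors $X_j(0)$ are nonzero. Choose linear coordinates in which their first components $\sigma_j$ are all nonzero. Since $E_1=0$, we have $\sigma\in\mathcal A$. Define

$$\mathcal C=\{w\in\mathbb R^s:\ w_1=0,\ (\sigma_jw_{i(j)})_j\in\mathcal A\},\qquad e=\dim\mathcal C.$$

We claim that

$$ne\le s-2. \tag{3}$$

This is clear if $e=0$. Otherwise, take the vector $(1,\dots,1)$ followed by a basis of $\mathcal C$. Through the formula $v(\alpha_j)=\sigma_jw_{i(j)}$, these vectors give linearly independent affine functions $v_0,\dots,v_e$. We have $v_0(\alpha_j)=\sigma_j\ne0$, and each ratio $v_l(\alpha_j)/v_0(\alpha_j)$ depends only on $i(j)$. So the map in the definition of admissibility takes at most $s$ values, which proves (3).

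**Step 3: bounding the kernel.** The variations that fix the base points are given by $\phi_i\circ(\mathrm{id}+tW_i)$. Here $W_i$ is a polynomial vector field of degree at most $r$, with $W_i(0)=0$ and $W_1=0$. The resulting variation of $X_j$ is

$$DX_j\,W_{i(j)}-DW_{i(j)}\,X_j. \tag{4}$$

Let $\Pi$ be a linear projection of $\mathbb R^s$ onto $\mathcal C$, applied to each scalar Taylor coefficient of $W=(W_i)_i$. We show that

$$W\longmapsto\big(\Pi W,\ W|_{z_1=0}\big)$$

is injective on the kernel.

Suppose a nonzero $W$ in the kernel maps to zero. Let $l\le r$ be the lowest degree occurring in $W$. The homogeneous part of degree $l$ has the form

$$z_1^k\,w(z_2,\dots,z_n)+O(z_1^{k+1}),\qquad k\ge1,\quad w\ne0.$$

The first term of (4) vanishes to order at least $l$. Hence, in the part of (4) of degree $l-1$, the coefficient of $z_1^{k-1}$ is $-k\sigma_jw_{i(j)}$. Since $W$ is in the kernel and $l-1\le r-1$, every scalar coefficient of $w$ lies in $\mathcal C$. But $\Pi w=0$, so $w=0$, a contradiction.

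With (3), this gives

$$\kappa\le ne\,a+ns\,b\le(s-2)a+ns\,b.$$

**Step 4: the count.** Since $r=n^2K$, we have $a=(nK+1)b$ and $b\ge r+1>nK$. Therefore (2) gives

$$\operatorname{rank}DE-\dim\Omega\ge a-nK(b+1)=b-nK>0.$$

Lemma 7(i) completes the proof. ∎

### A.3 Proof of Theorem 1 and Corollary 4

Lemma 9 gives local diffeomorphisms $\psi_j$ that intertwine at $\alpha_j$, defined on a common open dense set. Remove the boundaries of the relatively closed sets $\{\psi_j=\psi_k\}$. What remains is an open dense set $N_0$ on which any two of the maps that agree at a point also agree near it.

Suppose the points $\psi_j(z)$ take $s\ge2$ distinct values at some $z\in N_0$. Grouping equal germs gives a configuration excluded by Proposition 10. So all the $\psi_j$ equal one map $\psi$ on $N_0$.

The expression $D\psi\,G_\alpha-F_\alpha\circ\psi$ is affine in $\alpha$ and vanishes at labels that affinely span $\mathbb R^m$. It therefore vanishes identically. This proves Theorem 1.

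For Corollary 4, let $z(t)$ be the model trajectory. Then $x'(t)=\psi(z(t))$ is a trajectory of $F_\alpha$ with the same output as $x(t)$. Thus $\Phi_{\alpha_*}(x(t))=\Phi_\alpha(x'(t))$, and Lemma 8(i) gives $x'(t)=x(t)$. Hence $\mathcal L(\alpha)=0$. The converse follows from (1) and uniqueness of solutions. ∎

### A.4 Proof of Theorem 2

Construct the submersions $\psi_j$ and the set $N_0$ as in Section A.3. It suffices to show that the maps belonging to one line coincide, because the lines share a label and together affinely span $\mathbb R^m$. So assume $m=1$ and $K=2n$.

Let $V_l\subset\mathbb R^K$ consist of the values at the labels of polynomials in $\alpha$ of degree at most $l$. Let $\mathcal N\subset M^K$ be the set of tuples of distinct points that satisfy $F_{\alpha_j}(x_j)\ne0$ and

$$\big(F_{\alpha_j}^lh(x_j)\big)_j\in V_l\qquad(0\le l\le K-2). \tag{5}$$

These are $\binom K2$ equations, and their derivative in $p$ is onto. By Lemma 7(ii), for almost every sensor $\mathcal N$ is empty or a submanifold of dimension $nK-\binom K2=n$.

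Suppose the points $\psi_j(z)$ are all distinct at some $z\in N_0$. The function $G_\alpha^lg$ is a polynomial of degree at most $l$ in $\alpha$. So $\boldsymbol\psi=(\psi_j)_j$ maps a neighborhood of $z$ into $\mathcal N$. Each $\psi_j$ has rank $n$ and $\dim\mathcal N=n$. Hence $\boldsymbol\psi$ is a submersion into $\mathcal N$, and the projections $\pi_j:\mathcal N\to M$ are local diffeomorphisms at $\boldsymbol\psi(z)$.

Choose a local section $\lambda$ of $\boldsymbol\psi$, and set

$$G'_\alpha=(D\boldsymbol\psi\,G_\alpha)\circ\lambda,\qquad g'=g\circ\lambda.$$

This is an $n$-dimensional model for which $\pi_j$ intertwines at $\alpha_j$. The $2n\ge n+2$ labels are admissible, so Proposition 10 excludes it.

Thus, near each $z\in N_0$, two of the maps coincide. Their common value intertwines at two labels, and hence on the whole line. By Lemma 9(i) it equals every $\psi_j$. ∎

### A.5 Proof of Theorem 3

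**Part (a).** We use two classical results.

*Existence of analytic solutions* (Riquier and Ritt [17]; see also [18]). Let $\mathfrak p$ be a prime differential ideal of differential polynomials, with real coefficients, in finitely many unknown functions of $z\in\mathbb R^n$. There are $R\ge1$ and $H\notin\mathfrak p$ of order at most $R$ with the following property. Every real $R$-jet that annihilates all elements of $\mathfrak p$ of order at most $R$, but does not annihilate $H$, is the jet of a real-analytic local solution of $\mathfrak p$.

*Artin approximation* [19]. A formal power series solution of finitely many real-analytic equations agrees, to any prescribed order, with a convergent solution.

We deform an explicit false model, first formally and then analytically.

**Step 1: the starting model.** Write $\ell=\alpha^{(1)}$. The $mn+1$ monomials

$$1,\qquad \ell^k\alpha^{(i)}\quad(0\le k<n,\ 1\le i\le m) \tag{6}$$

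are distinct. So for almost every choice of $K=mn+1$ labels, their vectors of values form a basis of $\mathbb R^K$. Fix such labels. The values $\ell_j$ of $\ell$ at the labels are then not all equal.

Let $X=\sum_{i<n}x_{i+1}\partial_i$, and start from the system $F_\alpha=X$, $h=x_1$. Take

$$G_\alpha=X+\ell\,\partial_1,\qquad g=z_1,\qquad \psi_j(z)=z+\ell_je_2.$$

Then $\psi_j$ intertwines at $\alpha_j$. Let $\epsilon$ denote the coefficients of a polynomial perturbation of $(F,h)$. Equations (1), for the $K$ pairs $(\psi_j,\alpha_j)$, form a polynomial differential system in $\epsilon$ and $U=(G,g,\psi_1,\dots,\psi_K)$.

**Step 2: a formal solution.** Vary $\psi_j$ by $w_j$, and vary $G_\alpha$ by $v(\alpha)$, where $v$ is affine in $\alpha$. The linearized equations have left sides

$$w_{j,1},\qquad G_{\alpha_j}w_{j,i}+v_i(\alpha_j)-w_{j,i+1}\quad(1\le i\le n),$$

with $w_{j,n+1}=0$. We claim that they have polynomial solutions for all polynomial right sides.

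Eliminating $w_{j,1},\dots,w_{j,n}$ reduces the claim to showing that

$$v\longmapsto\Big(\sum_{i=1}^nG_{\alpha_j}^{\,n-i}v_i(\alpha_j)\Big)_j$$

maps onto $\mathbb R[z]^K$. The component $v_n$ gives all polynomial multiples of $1$ and of each $\alpha^{(i)}$. For $u\in\mathbb R[z]$,

$$G_\alpha^k(\alpha^{(i)}u)=\ell^k\alpha^{(i)}\,\partial_1^ku+\text{polynomial multiples of }\ell^{k'}\alpha^{(i)}\text{ with }k'<k.$$

Since $\partial_1^k$ maps $\mathbb R[z]$ onto itself, induction on $k$ gives all polynomial multiples of the monomials (6). This proves the claim.

Solving order by order in $\epsilon$ now gives a formal solution $\hat U$, with entries in $\mathbb R[[\epsilon,z]]$, that equals the starting model at $\epsilon=0$.

**Step 3: an analytic solution.** Regard the entries of $\epsilon$ as further unknown functions of $z$. Let $\mathfrak p$ be the ideal of differential polynomials that vanish on $(\epsilon,\hat U)$. It is prime, because $\mathbb R[[\epsilon,z]]$ is a domain. It contains our equations and all the derivatives $\partial\epsilon/\partial z_i$. Take $R$ and $H$ as above.

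The $R$-jet of $\hat U$ in $z$ is a formal solution of the finitely many polynomial equations that generate the part of $\mathfrak p$ of order at most $R$. Artin approximation, to a high enough order, gives a convergent solution $J(\epsilon,z)$ with the same value at $(0,0)$ and with $H(\epsilon,J)\not\equiv0$.

For almost every small $\epsilon$ there is therefore a small $z$ with $H(\epsilon,J(\epsilon,z))\ne0$. The existence theorem gives an analytic solution $U$ for this $\epsilon$, whose jet is close to that of the starting model.

On a small ball, its maps $\psi_j$ are local diffeomorphisms, two of them differ everywhere, and (F2) holds. Condition (F1) follows from (1). By Fubini's theorem, Lemma 8 holds for almost every $\epsilon$. If the model were correct, Lemma 9(i) would force all the $\psi_j$ to agree on a dense set. So it is not correct.

**Part (b).** Let $K=2n-1$, define $\mathcal N$ by (5), and put $V_{-1}=0$. We build the model on $\mathcal N$.

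At a point $(x_j)\in\mathcal N$, for $\xi\in\bigoplus_jT_{x_j}M$, put

$$u_l(\xi)=\big(D(F_{\alpha_j}^lh)\,\xi_j\big)_j,\qquad T_q=\{\xi:\ u_l(\xi)\in V_{l+q}\text{ for }0\le l\le K-2\},$$

where $q\in\{-1,0,1\}$. The space $T_q$ is defined by $\binom K2-q(K-1)$ linear conditions.

**Step 1: making the conditions independent.** Choose distinct points $x_j$ with $F_{\alpha_j}(x_j)\neq0$. Near each, take centered coordinates $(t,y_1,\dots,y_{n-1})$ in which $F_{\alpha_j}=\partial_t$. Prescribe the jet of $h$ at $x_j$ to be

$$t+\sum_{l=1}^{K-2}\frac{t^l}{l!}\,\omega_l^j,\qquad \omega_l^j=\begin{cases}y_l,& l<n,\ j>l,\\ y_{K-l},& l\ge n,\ j\le K-l,\\ 0,&\text{otherwise.}\end{cases}$$

Then (5) holds. The vector $u_0(\xi)$ is arbitrary. For $l\ge1$, the vector $u_l(\xi)$ is arbitrary on $K-l$ labels and zero on the others, and such vectors form a complement of $V_{l-1}$. No coordinate of $\xi$ is used twice. So the conditions defining $T_{-1}$ are independent, and hence so are those defining $T_0$ and $T_1$.

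By the implicit function theorem, every nearby sensor has a nearby point of $\mathcal N$ with the same property. Near that point, $\mathcal N$ is a manifold with tangent space $T_0$, and

$$\dim T_{-1}=1,\qquad\dim T_0=K,\qquad\dim T_1=2K-1.$$

**Step 2: the vector fields.** Consider the map

$$T_0\oplus T_0\to T_1,\qquad(\xi,\xi')\mapsto(\xi_j+\alpha_j\xi'_j)_j.$$

Its kernel is isomorphic to $T_{-1}$. Indeed, for $l\le K-2$, both $u$ and $(\alpha_ju_j)_j$ lie in $V_l$ exactly when $u\in V_{l-1}$. By the dimension count, the map is onto.

By (5), the vector $(F_{\alpha_j}(x_j))_j$ lies in $T_1$. So locally there is a smooth affine family $G_\alpha$ on $\mathcal N$ for which, with $g=h\circ\pi_1$, each projection $\pi_j$ intertwines at $\alpha_j$. This gives (F1).

**Step 3: each $\pi_k$ is a submersion.** Otherwise, some nonzero functional $\sum_l\langle\lambda_l,u_l(\xi)\rangle$, with $\lambda_l\perp V_l$, depends only on $\xi_k$. Substitute $\xi_j=(\alpha_j-\alpha_k)\zeta_j$. This gives a linear relation among the conditions defining $T_{-1}$, with coefficient vectors $((\alpha_j-\alpha_k)\lambda_{l,j})_j\perp V_{l-1}$.

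By independence, each $\lambda_l$ is supported at the index $k$. It is also orthogonal to the constants, so it is zero, a contradiction.

For sensors that satisfy Lemma 8, condition (F2) now follows from Lemma 8(iii). The maps $\pi_j$ differ everywhere, so the model is not correct, by Lemma 9(i). ∎

### A.6 Proof of Theorem 5

We use standard properties of subanalytic sets [20]. In particular, a compact subanalytic set is an analytic image of a compact manifold of the same dimension. This justifies the box dimension criterion in Section 4.4.

Fix $j$, and write $F,G,\Phi,\Psi$ for the objects at $\alpha_j$. We construct the map $\psi_j$ by analytic continuation.

The dimension count in Lemma 8(i) also works over $\mathbb C$, where it places the exceptional $p$ in a proper algebraic set. So for almost every real $p$, the map $\Phi$ is injective on $\{F\ne0\}\subset\mathbb C^n$. It is therefore birational onto its image. Thus there are a polynomial $Q$ and a polynomial map $P$ with

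$$x\,Q(\Phi(x))=P(\Phi(x)),\qquad Q\circ\Phi\not\equiv0.$$

Multiplying by $\bar Q$ and taking real parts, we may assume that $P$ and $Q$ are real.

By analyticity in time, $\Psi(z_j(t))=\Phi(x_j(t))$ for all $t\ge0$. Let $Z\subset N$ be any compact subanalytic set containing the trajectory $z_j$. For large $\rho$, the trajectory $x_j$ lies in the bounded subanalytic set

$$\{x:\ |x|\le\rho,\ F(x)\ne0,\ \Phi(x)\in\Psi(Z)\}.$$

Since $\Phi$ is injective on this set, thickness implies $\dim\Psi(Z)\ge n$. This has two consequences.

1. Taking $Z$ to be a finite union of closed coordinate balls shows that $\Psi$ has rank $n$ somewhere, and hence on an open dense set.
2. An analytic function on $N$ that vanishes along $z_j$ vanishes identically. Otherwise, intersecting $Z$ with its zero set would give a set of dimension less than $n$.

By thickness, $Q\circ\Phi$ does not vanish identically along $x_j$. So $\psi_j=(P/Q)\circ\Psi$ is defined on an open dense set, and $\psi_j(z_j(t))=x_j(t)$ except at isolated times. Hence

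$$g-h\circ\psi_j\qquad\text{and}\qquad D\psi_j\,G-F\circ\psi_j$$

vanish along $z_j$ wherever they are defined. Since $F$ and $h$ are polynomial, multiplying these expressions by a power of $Q\circ\Psi$ makes them analytic on $N$. By the second consequence they vanish identically.

So $\psi_j$ intertwines at $\alpha_j$. By the first consequence, on an open dense set it is a local diffeomorphism with $F\circ\psi_j\ne0$. The argument of Section A.3 now applies. ∎

### A.7 Proof of Theorem 6

The constants $c,C>0$ below depend only on the system, the labels and $B$. The $r$-jets of $(G,g,\psi_1,\dots,\psi_K)$ that obey the stated bounds lie in a compact semianalytic set on which the two lower bounds hold.

Let $S$ be a nonempty set of unordered pairs of indices. On this set of jets, let $\rho_S$ be the sum of the norms of:

- the $r$-jets of $g-h\circ\psi_j$;
- the $(r-1)$-jets of $D\psi_jG_{\alpha_j}-F_{\alpha_j}\circ\psi_j$;
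- the $r$-jets of $\psi_j-\psi_k$ for $\{j,k\}\notin S$.

By Proposition 10, $\rho_S=0$ implies $\min_{\{j,k\}\in S}|\psi_j-\psi_k|=0$.

The Łojasiewicz inequality [20] states that if two continuous subanalytic functions on a compact subanalytic set satisfy $\{u=0\}\subset\{v=0\}$, then $|u|\ge c|v|^q$ for some $c,q>0$. So there is an integer $q\geq1$ such that, for every $S$,

$$\rho_S\ge c\,\Big(\min_{\{j,k\}\in S}|\psi_j-\psi_k|\Big)^q. \tag{7}$$

Put $A=(r+1)(q+1)$ and $\eta=\max_{j,k}\sup|\psi_j-\psi_k|$. We first show that $\eta\le C\varepsilon^{\theta'}$ for some $\theta'>0$, and we may assume $\eta>0$.

By the Lipschitz bounds, there is a ball of radius $\delta=c_0\eta$ on which one pair of maps stays at least $\delta$ apart. Here $c_0$ is a small constant. Let $S$ consist of that pair.

Suppose a pair outside $S$ is more than $\delta^A$ apart somewhere in the current ball. Then it stays at least $c\delta^A$ apart on a sub-ball of radius $c\delta^A$. Pass to that sub-ball, add the pair to $S$, and replace $\delta$ by $c\delta^A$.

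After at most $K^2$ steps the process stops, with $\delta\ge c\,\eta^{A^{K^2}}$. On the final ball, pairs in $S$ are at least $\delta$ apart and all other pairs are at most $\delta^A$ apart.

Suppose that $\varepsilon\le\delta^A$, and put $\tau=\delta^{q+1}$. On the concentric ball of radius $\tau$, every function entering $\rho_S$ is bounded by $\tau^{r+1}$ and has bounded $C^{r+1}$ norm. By Taylor's formula and the equivalence of norms on polynomials, its derivatives of order at most $r$ at the center are $O(\tau)$. Then (7) gives $c\delta^q\le C\delta^{q+1}$. This is false if $c_0$ is small enough, because $\delta\le c_0\eta$ and $\eta$ is bounded.

Hence $\varepsilon>\delta^A$, which gives $\eta\le C\varepsilon^{\theta'}$. Interpolating with the $C^2$ bound gives $|D\psi_j-D\psi_1|\le C\eta^{1/2}$. Therefore

$$|D\psi_1G_{\alpha_j}-F_{\alpha_j}\circ\psi_1|\le\varepsilon+C\eta^{1/2}$$

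at every label. Every $\alpha$ is an affine combination of the labels with coefficients $O(1+|\alpha|)$, which completes the proof. ∎

## B Admissible Labels

**Spanning.** Suppose a nonzero affine function $v_1$ vanishes at all labels. With $v_0=1$, the ratio $v_1/v_0$ takes one value, so the labels are not admissible.

**Generic labels.** Let $K=mn+2$, and suppose the labels violate the condition for some $e$. There are finitely many ways to group them by their images. For each grouping, the labels are described by:

- the span of $v_0,\dots,v_e$, which takes $(e+1)(m-e)$ numbers;
- at most $ne+1$ image points, which take at most $(ne+1)e$ numbers;
- the position of each label in its fiber, which takes $K(m-e)$ numbers.

Subtracting the total from $Km$ leaves at least

$$(ne-e-1)(m-e)+e.$$

This is positive, because $n\ge2$ and $1\le e\le m$. So the non-admissible choices form a semialgebraic set of positive codimension.

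**Grids.** Let $\pi=(v_1/v_0,\dots,v_e/v_0)$, and fix a grid point $\alpha_1$. Since $v_0,\dots,v_e$ are independent, $D\pi(\alpha_1)$ has rank $e$. Choose $e$ coordinate directions with independent images.

The map $\pi$ sends the corresponding grid lines through $\alpha_1$ injectively into $e$ lines that meet only at $\pi(\alpha_1)$. Each of these grid lines has at least $n+1$ further points. So $\pi$ takes at least $1+e(n+1)\ge ne+2$ values on the grid.
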